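# Bounds on the Capacity Cost of Nonlinear Phase Noise at Large Walk-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a WDM model in which each channel's phase noise is a moving average of the other channels' symbol energies. At fixed SNR and mean nonlinear phase, we bound the sum-capacity loss from both sides to leading order in the inverse walk-off. The bounds coincide for two channels, in the limit of many channels, and for any number of channels below an explicit power. In the first two cases, when the SNR is then taken to infinity, the smallest loss over all codes is exactly $8/(3\pi)$ times that of i.i.d. Gaussian signaling.

## 1. Introduction

Nonlinear interference between wavelength-division multiplexed (WDM) channels is a principal limit on the rate of a fiber link [1], and a large part of it is phase noise caused by cross-phase modulation [2]. Dar, Shtaif and Feder [3] observed that walk-off between the channels makes this noise slow enough to be tracked by the receiver. They bounded the cost of tracking by treating the phase as an external Gaussian variable that is constant over blocks of symbols.

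The phase is, however, produced by the other transmitters. Its variance in [2,3] vanishes if their symbol energies are constant, and its triangular autocorrelation is that of a moving average of those energies. It can therefore be dealt with at either end of the link. We ask how much of the cost of tracking the transmitters can remove, if they may use any codes at all.

Shaping of the energy sequence was proposed by Dar et al. [4]. It has since been studied through windowed and spectral measures of the energy [5–7] and through sequence selection [8]. Civelli et al. [9] found numerically that the nonlinear gain of short-block shaping largely disappears at high SNR once carrier recovery is included. These works evaluate particular schemes, whereas our question requires a converse. The closest multiuser analysis is that of Ghozlan and Kramer [10], who obtain the optimal high-power pre-log with walk-off and whose outer bound is $\log(1+\mathrm{SNR})$. The outer bounds of [11] concern a different, regular-perturbation model.

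We derive a converse strictly below $\log(1+\mathrm{SNR})$, together with an achievable rate, for the moving-average model underlying [3]. Both hold to first order in the inverse walk-off, at fixed SNR and mean nonlinear phase. They meet for two channels, in the limit of many channels, and below an explicit power. In the first two cases, the best shaping removes about 15% of this first-order cost as the SNR tends to infinity, and all of it as the SNR tends to zero.

## 2. Channel capacity with data-generated phase noise

The samples received in channel $k=1,\dots,K$, with $K\ge2$, are

$$
y_{k,j}=x_{k,j}e^{i\theta_{k,j}}+w_{k,j},\qquad
\theta_{k,j}=\frac{\Phi}{\rho}\sum_{l\ne k}\frac1{|k-l|M}\sum_{r=0}^{|k-l|M-1}|x_{l,\,j+r\,\mathrm{sgn}(k-l)}|^2. \tag{1}
$$

Here $1\le j\le n$, and the inputs vanish outside this range. The $w_{k,j}$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the inputs. As in [3], they include the residual nonlinear noise. The power constraint is $\mathbb E\|x_k\|^2\le n\rho$, so $\rho>0$ is the SNR. The mean phase induced by one channel is $\Phi=2\gamma PL>0$, for nonlinear coefficient $\gamma$, launch power $P$ and length $L$. The integer $M$ is the walk-off between adjacent channels, in symbols. For i.i.d. inputs, (1) reproduces the autocorrelation and variance in Eqs. (2) and (3) of [3].

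The messages are independent, and each receiver sees only its own output. Let $\mathrm C_M$ be the sum capacity divided by $K$, in nats per symbol. We study $M\to\infty$ with $K,\rho,\Phi$ fixed.

Define

$$
\eta=\frac{\rho^2}{(1+\rho)^2},\qquad \lambda=\frac{\eta}{1-\eta},\qquad d(S)=\eta(S-1)-\log(1-\eta+\eta S).
$$

With $\operatorname{sinc}x=\sin x/x$ and $g_{kk}=0$, let

$$
g_{kl}(\nu)=2\rho\Phi^2\operatorname{sinc}^2\frac{(k-l)\nu}{2},\qquad G_k=\sum_l g_{kl},\qquad \hat g_{kl}=g_{kl}\min\{1,\lambda/G_k\}. \tag{2}
$$

Finally, let

$$
F_g(S)=\sum_l d(S_l)+\sum_k\log\Big(1+\sum_l g_{kl}S_l\Big),\qquad
\varphi(g)=\min_{S\in[0,\infty)^K}F_g(S),
$$

$$
\kappa[g]=\frac1{4\pi K}\int_{-\infty}^{\infty}\varphi(g(\nu))\,d\nu. \tag{3}
$$

The minimum is attained in $[0,1]^K$, so $\varphi$ is continuous, and $0\le\varphi(g)\le\sum_{k,l}g_{kl}$. The variable $S_l$ will be the energy spectrum of channel $l$ at $\nu/M$ radians per symbol, relative to i.i.d. Gaussian symbols. The two sums in $F_g$ are the costs of shaping and of tracking. We will show that, to first order, the capacity loss lies between $\kappa[\hat g]/M$ and $\kappa[g]/M$.

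Let $\Gamma$ be the i.i.d. $\mathcal{CN}(0,1+\rho)$ law. Since $h(y_k|x_k)=n\log(\pi e)+I(\theta_k;y_k|x_k)$,

$$
n\log(1+\rho)-I(x_k;y_k)\ \ge\ D(y_k\|\Gamma)+I(\theta_k;y_k|x_k), \tag{4}
$$

with equality at full power.

Throughout, $Z$ and its variants are independent standard real Gaussian vectors. For $A$ of finite second moment, put $J(A)=I(A;A+Z)$. This functional is concave in the law of $A$, subadditive over coordinates, and at most $\frac12\log\det(I+\operatorname{Cov}A)$. For arbitrarily dependent $A,\Delta$ and $0<t<1$,

$$
J(A+\Delta)\le \frac{J(A)}{1-t}+J(\Delta/\sqrt t). \tag{5}
$$

To see this, reveal $A+\sqrt{1-t}Z'$ and $\Delta+\sqrt tZ''$ separately, and use concavity of mutual information in the SNR [12]. For scalar $\Delta$, any event $\mathcal G$ and $0<\delta\le\frac12$, we also have

$$
J(\Delta)\le2\delta+\tfrac12\mathbb E[\Delta^2;\mathcal G]+\mathbb E\Big[\log\frac{2+\Delta^2}{\delta};\mathcal G^c\Big]. \tag{6}
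$$

Indeed, $J(\Delta)\le\mathbb E\,D(\mathcal N(\Delta,1)\|Q)$ for $Q=(1-\delta)\mathcal N(0,1)+\delta\,\mathrm{Cauchy}$. Retaining the first component of $Q$ on $\mathcal G$ and the second on $\mathcal G^c$ gives (6).

*An achievable rate.* We use a soft form of sequence selection [8]. Fix integers $\beta>2K$ and $R\ge1$, and $0<\delta<1$. Put $\nu_r=2\pi r/\beta$. For $|r|\le R$, let $S[r]=S[-r]$ be a minimizer of $F_{g(\nu_r)}$, with its entries below $\delta$ raised to $\delta$. For $|r|>R$, let all entries be 1.

Transmitter $l$ draws a frame of $\ell=\beta M$ i.i.d. $\mathcal{CN}(0,\rho)$ symbols and accepts it with probability

$$
q=\exp\Big(-\frac12\sum_{|r|\le R}\big(S_l[r]^{-1}-1\big)|\xi_r|^2\Big),\qquad
\xi_r=\frac1{\sqrt\ell}\sum_{j=1}^{\ell}\Big(\frac{|x_j|^2}{\rho}-1\Big)e^{-2\pi irj/\ell}.
$$

Accepted frames are multiplied by a constant $\sqrt{\rho'/\rho}$ that makes their mean power exactly $\rho$. Successive frames are independent.

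Before selection, Lyapunov's theorem shows that $\xi_0,\dots,\xi_R$ converge to independent unit-variance Gaussians, real for $r=0$ and circular otherwise. Any further coefficient, even with an index $R<r\le\ell/2$ depending on $M$, is asymptotically independent of these. All fourth moments are uniformly bounded. Hence $\mathbb Eq$ has a positive limit, and after selection $\mathbb E|\xi_r|^2=S_l[r]+o(1)$ uniformly in $|r|\le\ell/2$. In particular, $\rho'\to\rho$.

The selected law is invariant under cyclic shifts. Thus every symbol has power $\rho$, and the energy covariance of a frame is circulant, with eigenvalues at most $\rho^2(S_l[r]+o(1))$.

The symbol phases are independent and uniform, so the output has the law of $y=x+w$. Let $\Gamma'$ be the i.i.d. $\mathcal{CN}(0,1+\rho')$ law. Since $\Gamma$ matches the output power, $D(y\|\Gamma)\le D(y\|\Gamma')$. The density of an output frame relative to $\Gamma'$ is the bounded function $\mathbb E[q|y]/\mathbb Eq$, computed without selection.

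Without selection, $x=\alpha y+\sqrt\alpha\,w'$, where $\alpha=\rho'/(1+\rho')$ and $w'$ is standard complex Gaussian and independent of $y$. Therefore

$$
\frac{|x_j|^2}{\rho'}-1=\alpha\Big(\frac{|y_j|^2}{1+\rho'}-1\Big)+\frac{2\alpha^{3/2}\operatorname{Re}(y_j^*w'_j)+\alpha(|w'_j|^2-1)}{\rho'}.
$$

Write the corresponding Fourier coefficients as $\xi_r=\alpha\xi_r'+\zeta_r$. Given $y$, the last terms are independent and centered, and their conditional variances are i.i.d. with mean $1-\alpha^2$. By the law of large numbers and Lyapunov's theorem, the conditional law of $(\zeta_0,\dots,\zeta_R)$ converges in probability to that of independent Gaussians of variance $1-\eta$.

Since $q$ is bounded and Lipschitz in $\xi$, the density converges in law to its counterpart in the Gaussian model $\xi=\sqrt\eta\,\xi'+\zeta$. In that model, selection changes the variance of $\xi'_r$ from 1 to $1-\eta+\eta S_l[r]$. Bounded convergence gives, per frame,

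$$
D(y_l\|\Gamma)\le\frac12\sum_{|r|\le R}d(S_l[r])+o(1). \tag{7}
$$

For the tracking term we use the theorem of Aishwarya and Li [13, Theorem 1.7]: $h(\Psi(A)+Z)\le h(A+Z)$ for every random vector $A$ and every 1-Lipschitz map $\Psi$ of Euclidean space to itself. Given $x$, the vector $(x_je^{i\theta_j})_j$ is a 1-Lipschitz image of $(|x_j|\theta_j)_j$, padded with zeros. The theorem and concavity of $\log\det$ give, for any set of times,

$$
I(\theta;y|x)\le\tfrac12\log\det(I+2\rho\operatorname{Cov}\theta). \tag{8}
$$

The left side is subadditive over sets of times. At most $2KM$ symbols of a frame have windows that leave it. Each has $\operatorname{Var}\theta_j\le K\Phi^2(1+o(1))/M$, so together they contribute at most $2K^2\rho\Phi^2+o(1)$.

For the remaining symbols, $2\rho\operatorname{Cov}\theta_k$ is a principal submatrix of a circulant whose eigenvalues are at most

$$
\sum_{l\ne k}2\rho\Phi^2\Big(\frac{\sin((k-l)\nu_r/2)}{(k-l)M\sin(\nu_r/2M)}\Big)^2\big(S_l[r]+o(1)\big).
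$$

These bounds tend to $\sum_l g_{kl}(\nu_r)S_l[r]$ and are $O(r^{-2})$ uniformly in $M$. By (4), (7), (8) and dominated convergence, the total loss per frame is at most

$$
\frac12\sum_{r\in\mathbb Z}F_{g(\nu_r)}(S[r])+2K^3\rho\Phi^2+o(1).
$$

Long runs of frames separated by $KM$ zeros form a memoryless channel, on which these mutual informations are achievable. Divide by $K\beta M$, and let $M\to\infty$, $\delta\to0$, $R\to\infty$ and $\beta\to\infty$ in this order. The resulting Riemann sums converge because $\varphi(g(\nu))$ is continuous and $O(\nu^{-2})$. We obtain

$$
\limsup_{M\to\infty}M\,[\log(1+\rho)-\mathrm C_M]\le\kappa[g]. \tag{9}
$$

*Block energies of a good code.* We turn to the converse. Fix an integer $m\ge2$ and put $b=\lfloor M/m\rfloor$. By Fano's inequality and zero padding, for each $M$ there are independent admissible inputs of length $n=Nb\ge M^3$ whose total loss satisfies

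$$
\mathcal L:=\sum_k\big[n\log(1+\rho)-I(x_k;y_k)\big]\le Kn\big[\log(1+\rho)-\mathrm C_M+o(1/M)\big]. \tag{10}
$$

Below, $c$ and $c'$ denote positive constants depending only on $K,\rho,\Phi$, and $o(1)$ refers to $M\to\infty$ at fixed $m$. By (9), $\mathcal L\le cN$ for large $M$.

Divide time into $N$ blocks of length $b$. For block $i$ of channel $k$, define

$$
u_{k,i}=\frac{\sum_j(|x_{k,j}|^2-\rho)}{\rho\sqrt b},\qquad
\tau_{k,i}=\frac{\sum_j(|y_{k,j}|^2-1-\rho)}{(1+\rho)\sqrt b}.
$$

Let $\omega_{k,i}\ge|u_{k,i}|$ be the largest absolute value of the first expression when its sum is restricted to a subinterval of the block. Given all inputs, the output block energies are independent noncentral chi-square variables, unaffected by $\theta$. Thus $u\to\tau$ is a memoryless channel. Denote the law of one $\tau$ under $\Gamma$ by $\Gamma_b$.

Let $\psi(a)=a^2$ for $0\le a\le\sqrt b$, and $\psi(a)=2a\sqrt b-b$ beyond. For one block with any input law,

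$$
\mathbb E\psi(\omega)\le c\,[1+D(y\|\Gamma)],\qquad \mathbb E\psi(|u|)\le c\,[1+D(\tau\|\Gamma_b)]. \tag{11}
$$

For the first inequality, form $\omega'$ by replacing $|x_j|^2$ with $|y_j|^2-1$ in $\omega$. Conditional Jensen gives $\mathbb E\psi(\omega)\le\mathbb E\psi(\omega')$. The maximal Bernstein inequality gives $\Gamma(\omega'>a)\le2e^{-2c'\psi(a)}$, hence $\mathbb E_\Gamma e^{c'\psi(\omega')}\le3$. The variational formula for relative entropy now yields $c'\,\mathbb E\psi(\omega')\le D(y\|\Gamma)+\log3$. The second inequality is proved in the same way.

Relative entropy to a product law is superadditive. Hence (4) and (11) imply

$$
\frac1N\sum_i\mathbb E\psi(\omega_{k,i})\le c. \tag{12}
$$

*The shaping term.* For $U\in\mathbb R^N$, set

$$
\mathcal D(U)=D\big(\sqrt\eta\,U+\sqrt{1-\eta}\,Z\,\big\|\,Z\big)=\tfrac N2d(0)+\tfrac\eta2\mathbb E\|U\|^2-J(\sqrt\lambda\,U).
$$

We show that there are thresholds $A_b\to\infty$, with $A_b\le b^{1/10}$, such that the truncations $\tilde u_{k,i}=u_{k,i}1\{|u_{k,i}|\le A_b\}$ satisfy

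$$
D(y_k\|\Gamma)\ge D(\tau_k\|\Gamma_b^{N})\ge\mathcal D(\tilde u_k)-N\,o(1), \tag{13}
$$

uniformly in $N$ and in the input law. The first inequality is data processing.

It suffices to prove the second for $N=1$, by the telescoping argument of [14]. Let $v=\sqrt\eta\,\tilde u+\sqrt{1-\eta}Z$, and replace the $v_i$ by the $\tau_i$ one at a time, together with their reference laws. By the chain rule, the $i$th increment in relative entropy is an average of one-block differences conditioned on $(\tau_{<i},v_{>i})$. Both channels are memoryless, so this conditioning only changes the law of $u_i$.

For $N=1$, first fix the threshold $A$ and take any sequence of input laws with $b\to\infty$. Since $\mathcal D(\tilde u)$ is bounded, we may assume that $D(\tau\|\Gamma_b)$ is bounded. By (11), a subsequence of $(u,\tilde u)$ converges in law to some $(U,\tilde U)$. In law,

$$
\tau=\sqrt\eta\,u+\frac{2\operatorname{Re}\langle x,w\rangle+\|w\|^2-b}{(1+\rho)\sqrt b},
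$$

and the last term tends to $\mathcal N(0,1-\eta)$ uniformly for bounded $u$. Also $\Gamma_b\to\mathcal N(0,1)$. Joint lower semicontinuity gives $\liminf D(\tau\|\Gamma_b)\ge\mathcal D(U)$, and (11) gives $\mathbb EU^2<\infty$. Moreover, $\mathcal D(\tilde u)\to\mathcal D(\tilde U)$ by boundedness and (5).

On the event $\mathcal B=\{U\ne\tilde U\}$ we have $|U|\ge A$ and $\tilde U=0$. Let $\epsilon$ be its probability and $h_2$ the binary entropy. Revealing $\mathcal B$ and using concavity of $J$ gives

$$
J(\sqrt\lambda U)\le J(\sqrt\lambda\tilde U)+h_2(\epsilon)+\tfrac\epsilon2\log\big(1+\lambda\mathbb E[U^2|\mathcal B]\big).
$$

For large $A$ the last term is at most $\frac\eta4\mathbb E[U^2;\mathcal B]$. Consequently

$$
\mathcal D(\tilde U)-\mathcal D(U)\le h_2(\epsilon)-\epsilon\eta A^2/4\le\log(1+e^{-\eta A^2/4}).
$$

This tends to zero as $A\to\infty$. Letting $A_b$ grow sufficiently slowly proves (13).

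*The tracking term.* For $l\ne k$, define real circulant matrices and vectors by

$$
(H_{kl}u)_i=\frac{\Phi\sqrt{2\rho}}{|k-l|m}\sum_{r=0}^{|k-l|m-1}u_{i+r\,\mathrm{sgn}(k-l)},\qquad B_k=\sum_{l\ne k}H_{kl}\tilde u_l,
$$

with indices modulo $N$. We show that, for $t=m^{-1/2}$,

$$
I(\theta_k;y_k|x_k)\ge(1-t)J(B_k)-N\big(c\,m^{-3/2}+o(1)\big). \tag{14}
$$

Put $\vartheta_j=\theta_{k,j}-(K-1)\Phi$, and let $x^{(i)},y^{(i)}$ be the $i$th blocks of channel $k$. Given $x_k$, the statistic

$$
\sqrt2\operatorname{Im}\big(e^{-i(K-1)\Phi}\,x^{(i)\dagger}y^{(i)}\big)/\|x^{(i)}\|
$$

equals $a_i+Z_i$, where

$$
a_i=\frac{\sqrt2}{\|x^{(i)}\|}\sum_{j\in\text{block }i}|x_{k,j}|^2\sin\vartheta_j.
$$

For a zero block, take $a_i=0$. Set $\Delta=B_k-a$. Since $B_k$ is independent of $x_k$, data processing and the conditional version of (5) give

$$
I(\theta_k;y_k|x_k)\ge(1-t)J(B_k)-\sum_iJ(\Delta_i/\sqrt t).
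$$

Here concavity of $J$ has removed the conditioning from the last sum. The first and last $Km$ blocks contribute $O(\log n)=o(N)$, because $\mathbb E\Delta_i^2=O(n)$.

For any other block, let $\Omega_i$ be the sum of $\omega_{l,i'}$ over all $l$ and all $|i'-i|\le Km$. Then

$$
|\vartheta_j|\le c\,\Omega_i/\sqrt b,\qquad \|x^{(i)}\|^2=\rho b\,(1+u_{k,i}/\sqrt b),\qquad |\Delta_i|\le c(1+\Omega_i)^2.
$$

For large $M$, each window in (1) differs from the corresponding $|k-l|m$ whole blocks by subintervals of at most three blocks, at fixed offsets from $i$. Let $\Omega_i'$ be the sum of the at most $3(K-1)$ variables $\omega$ belonging to these blocks.

On $\mathcal G_i=\{\Omega_i\le A_b\}$, no relevant $u$ is truncated. Replacing $\sin\vartheta_j$ by $\vartheta_j$, $\|x^{(i)}\|$ by $\sqrt{\rho b}$, and $b/M$ by $1/m$ causes a total error of

$$
O(A_b^3/b+A_b^2/\sqrt b+mA_b/M)=o(1).
$$

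Hence $|\Delta_i|\le c\,\Omega_i'/m+o(1)$ on $\mathcal G_i$. By (12), the average over $i$ of $\mathbb E[\Delta_i^2;\mathcal G_i]$ is at most $c/m^2+o(1)$.

Again by (12), the average of $\mathbb E\Omega_i$ is bounded at fixed $m$. So the average probability of $\mathcal G_i^c$ tends to zero, while the average of $\mathbb E\log^2(2+\Delta_i^2/t)$ stays bounded. Apply (6) to $\Delta_i/\sqrt t$. By Cauchy–Schwarz, its last term vanishes on average as $M\to\infty$. Since $\delta$ is arbitrary, (14) follows.

*Optimality of Gaussian energy fluctuations.* Let $g_{kl}[r]$ be the squared modulus of the $r$th eigenvalue of $H_{kl}$, and form $\hat g[r]$ as in (2). We show that all independent $U_1,\dots,U_K$ with finite second moments satisfy

$$
\sum_l\mathcal D(U_l)+\sum_kJ\Big(\sum_{l\ne k}H_{kl}U_l\Big)\ge\frac12\sum_{r\bmod N}\varphi(\hat g[r]). \tag{15}
$$

This is an inequality of the type studied in [15]. We use the Fisher-information flow method [16].

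First apply to the $k$th sum the symmetric circulant contraction with eigenvalues $\min\{1,\lambda/G_k[r]\}^{1/2}$. By data processing this cannot increase $J$. We may thus assume that $g=\hat g$, so that $\sum_lH_{kl}H_{kl}^\top\preceq\lambda I$, where $H_{kk}=0$.

Choose minimizers $S[r]=S[-r]$ of $F_{g[r]}$, and let $S_l$ be the real symmetric circulant with eigenvalues $S_l[r]$. Define the commuting matrices

$$
T_l=I+\lambda S_l,\qquad \Lambda_l=(1-\eta)T_l,\qquad \Sigma_k=I+\sum_lH_{kl}S_lH_{kl}^\top,
$$

$$
Q_{kl}=\lambda^{-1/2}\Sigma_k^{-1/2}H_{kl}T_l^{1/2}.
$$

At a minimizer, $\partial F/\partial S_l\ge0$, with equality wherever $S_l>0$. Multiplying by $T_l/\lambda$ turns these conditions into

$$
\mu_l:=\Lambda_l-I+\sum_kQ_{kl}^\top Q_{kl}\succeq0,\qquad \mu_l(T_l-I)=0. \tag{16}
$$

For $\sigma\ge0$, let $U_l(\sigma)=e^{-\sigma}U_l+\sqrt{1-e^{-2\sigma}}\,S_l^{1/2}Z_l'$, and put

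$$
V_l=T_l^{-1/2}\big(\sqrt\lambda\,U_l(\sigma)+Z_l\big),\qquad Y_k=\Sigma_k^{-1/2}\Big(\sum_lH_{kl}U_l(\sigma)+Z\Big).
$$

The laws of these vectors follow the standard Ornstein–Uhlenbeck flow. With $\Pi_l=\mathbb EV_lV_l^\top$, the left side of (15) at time $\sigma$ is

$$
\mathcal F(\sigma)=\sum_l\big[\tfrac12\operatorname{tr}\Lambda_l\Pi_l-h(V_l)\big]+\sum_kh(Y_k)+\text{const}.
$$

The matrix

$$
R_k=I-\sum_lQ_{kl}Q_{kl}^\top=\Sigma_k^{-1}\Big(I-\lambda^{-1}\sum_lH_{kl}H_{kl}^\top\Big)
$$

is positive semidefinite, and $Y_k$ has the law of $\sum_lQ_{kl}V_l+R_k^{1/2}Z$. The score of this sum is the conditional expectation of the same linear combination of scores. The Fisher information matrices therefore satisfy

$$
\mathcal I(Y_k)-I\preceq\sum_lQ_{kl}(\mathcal I_l-I)Q_{kl}^\top,\qquad \mathcal I_l=\mathcal I(V_l).
$$

Along the flow, $h'=\operatorname{tr}(\mathcal I-I)$ by de Bruijn's identity, and $\Pi_l'=-2(\Pi_l-I)$. With (16), this gives

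$$
\mathcal F'(\sigma)\le\sum_l\big[-\operatorname{tr}\Lambda_l(\Pi_l+\mathcal I_l-2I)+\operatorname{tr}\mu_l(\mathcal I_l-I)\big].
$$

The first term is nonpositive, since $\mathcal I_l\succeq\Pi_l^{-1}$ by the Cramér–Rao inequality. The second is nonpositive by (16), since the Gaussian summand in $V_l$ gives $\mathcal I_l\preceq T_l$. Thus $\mathcal F(0)\ge\mathcal F(\infty)$. By (5), this limit is the value at $U_l\sim\mathcal N(0,S_l)$, which is the right side of (15).

*The bounds.* Combining (4), (13), (14) and (15), and using $\mathcal D\ge0$,

$$
\mathcal L\ge\frac{1-m^{-1/2}}2\sum_r\varphi(\hat g[r])-N\big(c\,m^{-3/2}+o(1)\big).
$$

The $g_{kl}[r]$ are samples, at spacing $2\pi m/N$ on $[-\pi m,\pi m]$, of

$$
g^{(m)}_{kl}(\nu)=2\rho\Phi^2\Big(\frac{\sin((k-l)\nu/2)}{(k-l)m\sin(\nu/2m)}\Big)^2.
$$

Since $n/M\sim N/m$,

$$
\liminf_{M\to\infty}\frac{M\mathcal L}{Kn}\ge\frac{1-m^{-1/2}}{4\pi K}\int_{-\pi m}^{\pi m}\varphi(\hat g^{(m)})\,d\nu-\frac c{\sqrt m}.
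$$

Now let $m\to\infty$ and apply Fatou's lemma. Together with (9) and (10), this proves that for every fixed $K\ge2$, $\rho>0$ and $\Phi>0$,

$$
\boxed{\ \frac{\kappa[\hat g]-o(1)}M\ \le\ \log(1+\rho)-\mathrm C_M\ \le\ \frac{\kappa[g]+o(1)}M\qquad(M\to\infty).\ } \tag{17}
$$

Notice that $\kappa[\hat g]>0$, since the two sums in $F_{\hat g}$ cannot both vanish when $\hat g\ne0$. The converse assumes neither stationarity nor Gaussianity of the inputs. It covers time sharing, interference focusing [10], and receivers that decode their neighbors.

## 3. Evaluation and results

We compare (17) with the information rate of i.i.d. Gaussian symbols, for which the receivers do all the work. Its loss is $(\kappa_0+o(1))/M$, where

$$
\kappa_0=\frac1{4\pi K}\sum_k\int\log(1+G_k)\,d\nu.
$$

The upper bound on this loss is our construction with $S\equiv1$. For the lower bound, (12) and hence (14) apply. The $\tilde u_{l,i}$ are now i.i.d. and can be coupled to standard Gaussians with mean-square error $o(1)$. By (5) they may be replaced by those Gaussians, and the limits are taken as before. Since every partial derivative of $F_g$ at $S=(1,\dots,1)$ is positive for almost every $\nu$, we always have $\kappa[g]<\kappa_0$.

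The two sides of (17) agree for any $K$ when

$$
(K-1)\Phi^2\le\frac{\rho}{2(1+2\rho)}, \tag{18}
$$

because then $\hat g=g$. For the five-channel, 500 km link of [3], this condition holds up to about $-7.1$ dBm per channel.

To treat all powers, let

$$
f(G)=\min_{S\ge0}\,[d(S)+\log(1+GS)].
$$

The derivative of the bracket is $\eta-(\lambda-G)/[(1+\lambda S)(1+GS)]$. Its minimizer is therefore given by

$$
S^*=0\quad\text{if }G\ge\eta\lambda,\qquad (1+\lambda S^*)(1+GS^*)=\frac{\lambda-G}{\eta}\quad\text{otherwise}. \tag{19}
$$

Thus the minimizing spectrum has an exact stop band wherever the coupling exceeds $\eta\lambda$. In particular, $f(\min\{G,\lambda\})=f(G)$. For $K=2$, the minimization in (3) separates into two copies of this problem. Both bounds then equal

$$
\kappa=\frac1{4\pi}\int f\big(2\rho\Phi^2p(\nu)/\nu^2\big)\,d\nu, \tag{20}
$$

with $p(\nu)=4\sin^2(\nu/2)$.

As $K\to\infty$, both bounds tend to (20) with

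$$
p(\nu)=\sum_{s\ne0}\frac{4\sin^2(s\nu/2)}{s^2}=\nu(2\pi-\nu)\quad\text{on }[0,2\pi],
$$

extended periodically. To see this, fix $\nu\ne0$ and put $G=2\rho\Phi^2p(\nu)/\nu^2$. Since $G_k\le G$, equal entries $S_l=S^*$ give $\varphi(g)\le Kf(G)$.

Apart from $o(K)$ channels near the ends, the row and column sums of $\hat g$ tend to $\min\{G,\lambda\}$. The constant vector $S^*$ therefore has $F_{\hat g}=Kf(G)+o(K)$. It also satisfies the first-order optimality conditions up to errors whose absolute values sum to $o(K)$. Because the row sums of $\hat g$ are at most $\lambda$, $F_{\hat g}$ is convex in the variables $\log(1+\lambda S_l)$, which range over a bounded interval. Hence $\varphi(\hat g)\ge Kf(G)-o(K)$. Dominated convergence, with bound $\log(1+G)$, proves the claim. It also gives $\kappa_0\to\frac1{4\pi}\int\log(1+G)\,d\nu$.

We now let $\rho\to\infty$ in (20), at fixed $\Phi$. By (19), $f$ converges locally uniformly to the function

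$$
f_\infty(G)=S-1-2\log S,\qquad G=\frac{1-S}{S^2},\quad 0<S\le1.
$$

Substitute $\nu=\Phi\sqrt{2\rho}\,z$. The integrand is dominated by the integrable function $\log(1+\max p/z^2)$. On compact sets away from $z=0$, the rapidly varying periodic factor can be averaged. Writing $\langle\cdot\rangle$ for the mean over a period, we get

$$
\kappa\sim\frac{\Phi\sqrt{2\rho}\,\langle\sqrt p\rangle}{2\pi}\int_0^\infty f_\infty(z^{-2})\,dz.
$$

The same formula holds for $\kappa_0$ with $\log(1+z^{-2})$ as the integrand, whose integral is $\pi$. Setting $z=S/\sqrt{1-S}$ and integrating by parts,

$$
\int_0^\infty f_\infty(z^{-2})\,dz=\int_0^1\frac{2-S}{\sqrt{1-S}}\,dS=\frac83.
$$

Consequently, both for two channels and in the many-channel limit,

$$
\boxed{\ \lim_{\rho\to\infty}\frac{\kappa}{\kappa_0}=\frac8{3\pi}\approx0.849.\ } \tag{21}
$$

The means $\langle\sqrt p\rangle$ are $4/\pi$ and $\pi^2/4$, respectively. They give $\kappa\sim\frac{16}{3\pi^2}\Phi\sqrt{2\rho}$ for two channels and $\kappa\sim\frac\pi3\Phi\sqrt{2\rho}$ for many.

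For every fixed $K$ and $\Phi$, the ratio of the two constants in (17) also tends to one at high SNR. Indeed, $\log(1+a)\le\log(1+\epsilon a)+\log(1/\epsilon)$ for $0<\epsilon\le1$, so

$$
\kappa[g]-\kappa[\hat g]\le\frac1{4\pi K}\sum_k\int\log^+(G_k/\lambda)\,d\nu.
$$

The right side stays bounded as $\rho\to\infty$. On the other hand, $\varphi(g)\ge2f(g_{12})$, so $\kappa[g]$ grows at least as $\sqrt\rho$.

At low SNR, shaping is far more effective. We have $\varphi(g)\le\min\{Kd(0),\sum_{k,l}g_{kl}\}$ and $d(0)=O(\rho^4)$. Dominated convergence gives $\kappa[g]=o(\rho)$, whereas $\kappa_0/\rho$ has a positive limit. Hence $\kappa[g]/\kappa_0\to0$ as $\rho\to0$, for every fixed $K$ and $\Phi$. This contrast between low and high SNR agrees qualitatively with the simulations of [9].

## 4. Conclusions

For the moving-average model (1), we found the leading capacity loss at large walk-off for two channels, in the many-channel limit, and for any number of channels satisfying (18). In the first two cases, optimal coding removes the fraction $1-8/(3\pi)$ of the first-order tracking cost of i.i.d. Gaussian signaling as the SNR tends to infinity. For fixed $K\ge3$ and finite SNR, the exact constant remains open when (18) fails. We have not quantified the remainder in (17). The model also holds the residual nonlinear noise fixed, so our converse does not limit the gains obtained by shaping against that noise.
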